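# Regularization of Non-Monotone Multi-valued Variational Inequalities: A Short Proof of Existence and Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allevi, Gnudi and Konnov studied coercive variational inequalities on closed convex subsets of $R^n$ whose cost mapping is upper semicontinuous with nonempty convex compact values. They proved that the problem and all its Tikhonov-Browder perturbations are solvable, and that, as the parameter tends to zero, the perturbed solutions have limit points, all of which solve the original problem. We derive this theorem from one norm estimate and one application of Kakutani's fixed point theorem. The feasible set is not truncated, and no existence result for variational inequalities is used.

**Key words:** Multi-valued variational inequalities, Tikhonov-Browder regularization, coercivity, a priori bounds, Kakutani's theorem.

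## 1 Introduction

Let $\Pi(A)$ stand for the collection of nonempty subsets of a set $A$. Given a convex set $X\subseteq R^n$ and a mapping $G:X\to\Pi(R^n)$, the *multi-valued variational inequality* (MVI) asks for a point $x^*\in X$ such that

$$\exists g^*\in G(x^*),\quad \langle g^*,y-x^*\rangle\ge 0\quad\forall y\in X. \tag{1}$$

Its Tikhonov-Browder regularization with parameter $\varepsilon>0$ asks for a point $x\in X$ such that

$$\exists g\in G(x),\quad \langle g+\varepsilon x,y-x\rangle\ge 0\quad\forall y\in X. \tag{2}$$

We write $X^*$ and $X^*_\varepsilon$ for the two solution sets.

Without monotonicity of $G$, problem (2) may be unsolvable, or its solutions may escape to infinity as $\varepsilon\to0$. Extending Konnov's work [2] on single-valued mappings, Allevi, Gnudi and Konnov [1, Theorem 2] showed that neither can happen under assumptions (A1)–(A3) below: $X$ is nonempty, closed and convex, $G$ is upper semicontinuous with convex compact values, and a weak coercivity condition holds. Their argument has five steps:

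1. The existence theorem for MVIs on compact sets is quoted.
2. An inequality on the intersection of $X$ with a ball is extended to all of $X$ when its base point is interior to the ball.
3. Problem (1) is solved by truncating $X$, with separate cases for interior and boundary solutions.
4. The coercivity condition is transferred to the perturbed mapping, so that step 3 applies to (2).
5. The perturbed solutions are estimated, and a limit is taken.

Related results were later obtained by Konnov and Dyabilkin [3] for equilibrium problems and by He [4] for set-valued variational inequalities. These papers also establish an existence theorem for coercive problems before turning to regularization. Another route to existence uses exceptional families of elements [5]; the multi-valued version in [6] rests on degree theory for set-valued mappings.

In this paper we keep step 5 and replace steps 1–4 by a single application of Kakutani's theorem, which step 1 already requires. The point is that the estimate in step 5 does not depend on the regularization parameter. We may therefore let the parameter grow with the unknown $g$, and this makes the natural fixed point mapping for (2) bounded. At a fixed point, the estimate forces the parameter to have its prescribed value.

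The ingredients have earlier sources. The estimate is essentially the computation in the proof of [1, Theorem 2(iii)], and we prove it again below. The rescaling is the radial retraction from Schaefer's method of a priori bounds [7]. Placing the projection inside the cost mapping is familiar from Robinson's normal maps [8]. Solving a variational inequality through its regularizations goes back to Browder [9]; see also [10]. Our contribution is to combine these devices into a proof that dispenses with steps 1–4.

## 2 Preliminary Results

Let $B_r$ be the closed Euclidean ball of radius $r$ about the origin. As in [1], a *K-mapping* is an upper semicontinuous mapping whose values are nonempty, convex and compact. The hypotheses of [1] are the following.

**(A1)** *$X$ is a nonempty closed convex subset of $R^n$.*

**(A2)** *$G$ is a K-mapping from $X$ to $\Pi(R^n)$.*

**(A3)** *For some nonempty compact set $D$, each $x\in X\setminus D$ admits a point $y\in X\cap D$ with*

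$$\langle g,x-y\rangle\ge0\quad\forall g\in G(x).$$

**Remark 1.** In the statement of (A3) in [1], the letters $x$ and $y$ are interchanged in the displayed formula. This is a misprint: the proofs of Proposition 2 and Theorems 1 and 2 there all use the form above. The printed form does not imply solvability, since it holds for $X=[0,\infty)$, $G\equiv\{-1\}$, $D=\{0\}$, where $X^*=\emptyset$.

We need only the following consequence of (A3), obtained by choosing $r>0$ with $D\subseteq B_r$.

**(A4)** *There is $r>0$ such that, whenever $x\in X$, $\|x\|>r$ and $g\in G(x)$, some $y\in X$ satisfies*

$$\|y\|<\|x\|\quad\text{and}\quad\langle g,x-y\rangle\ge0.$$

Conditions of this type are known; see e.g. [11, 4].

We use two groups of textbook facts. Under (A1), the projection $\pi_X:R^n\to X$ is continuous, and $x=\pi_X[z]$ satisfies

$$\langle x-z,y-x\rangle\ge0\quad\forall y\in X; \tag{3}$$

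see [12, Section 1.5]. A K-mapping $G$ on a closed set has a closed graph and maps compact sets to compact sets, and $G\circ p$ is a K-mapping for every continuous single-valued mapping $p$ into the domain of $G$; see [13, Section 1.1].

The only other result we quote is Kakutani's theorem [14].

**Proposition 1.** *If $C\subseteq R^n$ is nonempty, convex and compact and $T:C\to\Pi(C)$ is a K-mapping, then $u\in T(u)$ for some $u\in C$.*

The following estimate will give both existence and convergence.

**Lemma 1.** *Under (A4), $X^*_\lambda\subseteq B_r$ for every $\lambda>0$.*

*Proof.* Let $x\in X^*_\lambda$, and let $g\in G(x)$ be the corresponding element in (2). If $\|x\|>r$, then the point $y$ supplied by (A4) gives

$$0\le\langle g+\lambda x,y-x\rangle\le\lambda\langle x,y-x\rangle\le\lambda\|x\|\,(\|y\|-\|x\|)<0,$$

which is impossible. □

## 3 Convergence Properties

Under (A1), (A2) and (A4), the set $G(X\cap B_r)$ is compact, so we can fix $L>0$ with

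$$G(X\cap B_r)\subseteq B_L. \tag{4}$$

We first solve the perturbed problems.

**Theorem 1.** *Under (A1), (A2) and (A4), $X^*_\varepsilon\ne\emptyset$ for every $\varepsilon>0$.*

*Proof.* For $g\in R^n$ put

$$\lambda(g)=\varepsilon\max\{1,\|g\|/L\},\qquad p(g)=\pi_X[-g/\lambda(g)].$$

The mapping $p$ is continuous, and its values lie in the compact set $\pi_X[B_{L/\varepsilon}]\subseteq X$. Hence $G\circ p$ is a K-mapping on $R^n$ whose values all lie in one closed ball $C$. Proposition 1, applied to $G\circ p$ on $C$, gives a point $g\in G(p(g))$.

Set $x=p(g)$. Multiplying (3), with $z=-g/\lambda(g)$, by $\lambda(g)$, we obtain

$$\langle g+\lambda(g)x,y-x\rangle\ge0\quad\forall y\in X.$$

Since $g\in G(x)$, this means that $x\in X^*_{\lambda(g)}$. Lemma 1 gives $\|x\|\le r$, and then (4) gives $\|g\|\le L$. Thus $\lambda(g)=\varepsilon$ and $x\in X^*_\varepsilon$. □

Passing to the limit now yields the main theorem of [1].

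**Theorem 2.** *Let (A1) and (A2) hold, together with (A3) or, more generally, (A4). Then:*

*(i) $X^*\ne\emptyset$;*

*(ii) $X^*_\varepsilon\ne\emptyset$ for every $\varepsilon>0$;*

*(iii) if $\varepsilon_k>0$, $\varepsilon_k\to0$ and $x^k\in X^*_{\varepsilon_k}$, then $\{x^k\}$ has a limit point, and each of its limit points lies in $X^*$.*

*Proof.* Since (A3) implies (A4), part (ii) is Theorem 1.

For (iii), choose $g^k\in G(x^k)$ with

$$\langle g^k+\varepsilon_kx^k,y-x^k\rangle\ge0\quad\forall y\in X. \tag{5}$$

By Lemma 1 and (4), $\|x^k\|\le r$ and $\|g^k\|\le L$. In particular, $\{x^k\}$ has a limit point. Given any limit point $x^*$, pass to a subsequence along which $x^k\to x^*$ and $g^k$ converges to some $g^*$. Both $X$ and the graph of $G$ are closed, so $x^*\in X$ and $g^*\in G(x^*)$. Taking the limit in (5) for each fixed $y$ gives (1).

Part (i) follows from (ii) and (iii) with $\varepsilon_k=1/k$. □

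**Remark 2.** A fixed point principle of the strength of Proposition 1 is unavoidable, because it already follows from the compact case of Theorem 2(i). Indeed, take $X=D=C$ and $G(x)=x-T(x)$. A solution of (1) has $g^*=x^*-t$ with $t\in T(x^*)$, and the choice $y=t$ gives $x^*=t$.

## 4 Application to Partitionable Variational Inequalities

The result of [1] on product sets, Theorem 3 there, also has a direct proof. Let $M=\{1,\dots,m\}$ and $n=n_1+\dots+n_m$, and write $x_s\in R^{n_s}$ for the $s$-th block of $x\in R^n$. We strengthen (A1) and (A2) as follows.

**(A1′)** *$X=\prod_{s\in M}X_s$, where each $X_s\subseteq R^{n_s}$ is nonempty, closed and convex.*

**(A2′)** *$G$ satisfies (A2) and is a $P_0(M)$-mapping: for any distinct $x',x''\in X$ and any $g'\in G(x')$, $g''\in G(x'')$, some $i\in M$ satisfies*

$$x'_i\ne x''_i\quad\text{and}\quad\langle g'_i-g''_i,x'_i-x''_i\rangle\ge0.$$

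**Theorem 3.** *Let (A1′) and (A2′) hold, together with (A3) or (A4). Then all assertions of Theorem 2 are valid, and $X^*_\varepsilon$ consists of exactly one point for every $\varepsilon>0$.*

*Proof.* By Theorem 2, only uniqueness remains. Suppose that $x'\ne x''$ solve (2), with corresponding elements $g'$ and $g''$, and take $i$ from (A2′). In the inequality for $x'$, choose $y$ by replacing the $i$-th block of $x'$ with $x''_i$; this point lies in $X$ by (A1′). Make the symmetric choice in the inequality for $x''$. Adding the two results gives

$$\langle g'_i-g''_i,x'_i-x''_i\rangle+\varepsilon\|x'_i-x''_i\|^2\le0.$$

The first term is nonnegative and the second is positive, a contradiction. □
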